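# What high-modularity partitions agree on

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modularity function $Q$ has a vast plateau of high-scoring partitions. Good, de Montjoye and Clauset suggested that an unbiased sample of them might reveal a network's building blocks, and that other scores would be similarly degenerate. Here, we show that both questions lead to the *principal sequence of partitions*, a hierarchy computable in polynomial time. First, for connected weighted networks with $n$ nodes and $Q_{\max}\to1$, it determines the logarithm of the number of partitions above any fixed modularity level to within $o(n\ln n)$. Second, on every connected weighted network, it determines the Boltzmann consensus on the edges, up to an explicit average error that vanishes as the network and the number of allowed groups grow. The exceptions are edges near a transition and, unless $Q_{\max}\to1$, edges inside giant blocks. At noncritical temperatures of order $1/(n\ln n)$, the common refinement of two sampled partitions contains all but $o(n)$ blocks of one level of the hierarchy. Finally, on long uniform rings of fixed-size cliques, sampling displays the modules when their external weight is below the degree of one node, and at no temperature when it is above. Beyond this threshold, every score built from degrees and internal weights that resolves a ring of prime order, regardless of the network's other components, has exponentially many optima on some weighted networks.

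## I. Introduction

Dividing a network into modules is a common first step in studying its organization, and the division is often chosen by maximizing modularity [1]. We consider networks with $n\ge3$ nodes, no self-loops, positive edge weights $w_e$ of total $m$, and mean weighted degree $\bar d=2m/n$. They are connected except in Section V B. The modularity of a partition $P$ is

$$Q(P)=\frac{w(P)}m-h(P),\qquad h(P)=\sum_{C\in P}v(C)^2, \tag{1}$$

where $w(P)$ is the weight inside modules and $v(C)$ is the share of the total degree held by $C$. We write $\operatorname{cut}(P)=m-w(P)$ and $\varepsilon=1-Q_{\max}$. The number of modules is $|P|$, and $P\wedge P'$ is the common refinement of two partitions.

Maximizing $Q$ is NP-hard [2], and the optimum can merge obvious modules, an effect called the resolution limit [3]. Good, de Montjoye and Clauset [4] identified a further difficulty. In a highly modular network, the optimum competes with an enormous number of dissimilar partitions of almost equal score. Their work raises three questions. How large is this plateau? What would we learn by sampling it without bias and combining the samples? And can some other score avoid the problem?

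Combining partitions is now standard practice [5–8], and sampled partitions often appear to be assembled from common building blocks [9]. The theory is less complete. Massen and Doye studied the Boltzmann ensemble numerically [5]. Cavity and replica calculations treat random block models [8, 10], for which an overlap gap has recently been proved [11]. For sparse networks, moving low-degree nodes gives an exponential lower bound on the size of the plateau [12]. To our knowledge, neither that size nor the consensus has been determined for general networks.

Here, we show that the entropy of the plateau replaces $Q$ by a different score,

$$f_\lambda(P)=w(P)+\lambda|P|, \tag{2}$$

where $\lambda$ is set by the temperature. For highly modular networks, this gives the leading term in the size of the plateau (Section III). For arbitrary networks, it gives the consensus outside giant blocks when many groups are allowed (Section IV). No random model or bound on the degrees is assumed. We then locate the threshold at which sampling stops displaying the modules of a ring, and show that the same threshold constrains every non-degenerate score in a broad class (Section V).

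The maximizers of $f_\lambda$ are classical [13–16] and have been proposed as a clustering method [17]. They also dominate the ferromagnetic Potts model on a fixed graph as the number of states tends to infinity [18, 19], which is the closest precedent for our work. We need estimates that are uniform in the graph, that locate typical configurations, and that allow for the repulsive term $h$. We obtain them by combining tree packing, as used to enumerate cuts [20, 21], with the convexity argument behind tree-reweighted bounds [22].

## II. The String Network Revisited

The simplest degenerate example in Ref. [4] is a string, whose links can be cut independently. Every network is an average of trees that share the link weights of a single string. The material in this section is known [13–15, 21], and we derive it in the form we need.

### A. Edge strengths

Let $x$ maximize $\sum_e w_e\ln x_e$ over the convex hull of the indicator vectors of spanning trees. The maximizer is unique and positive. We call $s_e=w_e/x_e$ the *strength* of $e$.

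The gradient of the objective at $x$ is $s$. Thus $x$ is characterized by one condition: there is a random spanning tree $\tau$, with $\Pr(e\in\tau)=x_e$, that is always a maximum spanning tree for the weights $s$. If $I_e$ indicates that $e$ lies inside a module of $P$, then

$$w(P)=\mathbb E_\tau\sum_{e\in\tau}s_eI_e. \tag{3}$$

All maximum spanning trees have the same sorted weights $s_{(1)}\le\dots\le s_{(n-1)}$. Let $S(j)=s_{(1)}+\dots+s_{(j)}$, interpolated linearly. This function is increasing and convex, with $S(0)=0$ and $S(n-1)=m$.

Given $\lambda>0$, call an edge *strong* if $s_e>\lambda$ and *weak* otherwise. The components of the strong edges, including isolated nodes, form a partition $\Pi_\lambda$, whose parts we call *blocks*. Every $\tau$ contains a spanning tree of each block made of strong edges. Since each edge occurs in some $\tau$, every edge inside a block is strong. Using the edges with $s_e\ge\lambda$ instead gives a possibly coarser partition $\Pi^-_\lambda$.

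A partition *misplaces* a strong edge by cutting it, and a weak edge by keeping it inside a module. Let $M_e$ indicate that $e$ is misplaced, and define

$$\Delta(P)=\frac1m\sum_e x_e|s_e-\lambda|M_e=\frac1m\sum_e w_e\Bigl|1-\frac{\lambda}{s_e}\Bigr|M_e. \tag{4}$$

This measures the misplaced weight, discounting edges whose strength is close to $\lambda$.

**Lemma 1.** *Both $\Pi_\lambda$ and $\Pi_\lambda^-$ attain the value $f^*_\lambda=\lambda+\sum_i\max(s_{(i)},\lambda)$, and every partition satisfies*

$$f_\lambda(P)\le f_\lambda^*-m\Delta(P). \tag{5}$$

*If $\lambda$ is not a strength, then $\Pi_\lambda$ is the only maximizer.*

*Proof.* For each $\tau$, we have $|P|\le1+\sum_{e\in\tau}(1-I_e)$, with equality for $\Pi_\lambda$ and $\Pi^-_\lambda$. By Eq. (3),

$$f_\lambda(P)\le\lambda+\sum_ex_e[s_eI_e+\lambda(1-I_e)]=f^*_\lambda-m\Delta(P).$$

Both $\Pi_\lambda$ and $\Pi^-_\lambda$ have $\Delta=0$. If $\lambda$ is not a strength, a maximizer misplaces no edge. It is then a grouping of the blocks with the same internal weight, and so it must have the same number of parts. ∎

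The nested family $\Pi_\lambda$ is the principal sequence of partitions. It can be computed in polynomial time, together with all the strengths [15, 16]. For later use, if $\lambda=s_{(j)}$ then

$$f^*_\lambda=m-S(j-1)+\lambda j=m-S(j)+\lambda(j+1). \tag{6}$$

### B. Two examples

Consider $k\ge4$ cliques of $c\ge3$ nodes, joined into a ring by single edges. Choose a uniform spanning tree in each clique and omit one ring edge at random. This tree meets the condition above, with strength $c/2$ inside cliques and $k/(k-1)$ between them. For $\lambda$ between these values, the blocks are the cliques, however large $k$ is.

In contrast, all edges have the same strength in the expected adjacency matrix of the hierarchical model of Ref. [4] (Appendix C). Its principal sequence passes directly from one block to $n$.

## III. The Size of the Plateau

Let $N(Q_0)$ be the number of partitions with $Q\ge Q_0$, and let $B_k$ be the $k$th Bell number. Define

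$$\kappa(Q_0)=1+\max\{j\in\{0,\dots,n-1\}:S(j)\le(1-Q_0)m\}.$$

This is the largest number of pieces into which a string with link weights $s_{(i)}$ can be cut on a budget of $(1-Q_0)m$.

**Theorem 1.** *There is an absolute constant $C$ such that, with $\delta=C\sqrt\varepsilon$ and $0\le Q_0\le1-\delta$,*

$$\tfrac12B_{\kappa(Q_0+\delta)}\le N(Q_0)\le n^22^{n-1}B_{\kappa(Q_0)}. \tag{7}$$

*Consequently, if $Q_{\max}\to1$ and $Q_0\in(0,1)$ is fixed, then*

$$\ln N(Q_0)=[\kappa(Q_0)+o(n)]\ln n. \tag{8}$$

*Proof of the upper bound.* Write $\kappa=\kappa(Q_0)$. The case $\kappa=n$ is trivial, so let $\kappa<n$. Suppose $Q(P)\ge Q_0$, and let $J$ be the number of edges of $\tau$ cut by $P$. By convexity and Eq. (3),

$$S(\mathbb EJ)\le\mathbb ES(J)\le\operatorname{cut}(P)\le(1-Q_0)m<S(\kappa).$$

Hence $\mathbb EJ\le\kappa$, and Markov's inequality gives $\Pr(J\le\kappa)\ge1/(\kappa+1)$.

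For a fixed tree, at most $2^{n-1}B_{\kappa+1}$ partitions have $J\le\kappa$: we choose the cut edges and then group the resulting subtrees. Averaging over $\tau$ gives $N(Q_0)\le(\kappa+1)2^{n-1}B_{\kappa+1}$. Finally, $B_{\kappa+1}\le(\kappa+1)B_\kappa$.

*Proof of the lower bound.* Now put $t=(1-Q_0-\delta)m$, $\kappa=\kappa(Q_0+\delta)<n$ and $\lambda=s_{(\kappa)}$. Equation (6) gives $f^*_\lambda\ge m-t+\lambda\kappa$.

Let $R$ maximize modularity. Then $\operatorname{cut}(R)\le\varepsilon m$ and $h(R)\le\varepsilon$. Thus $|R|\ge1/\varepsilon$, and each module of $R$ has internal weight at most $\sqrt\varepsilon\,m$.

Form $P_j$ by refining the first $j$ modules of $R$ with $\Pi_\lambda$ and the others with $\Pi^-_\lambda$. Form $P_j'$ by making the opposite choices. Since $f_\lambda$ is a sum over modules,

$$f_\lambda(P_j)+f_\lambda(P_j')=f_\lambda(R\wedge\Pi_\lambda)+f_\lambda(R\wedge\Pi^-_\lambda)\ge2f^*_\lambda-2\varepsilon m.$$

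As $f_\lambda(P_j')\le f^*_\lambda$, it follows that

$$\lambda|P_j|\ge\lambda\kappa+\operatorname{cut}(P_j)-t-2\varepsilon m. \tag{9}$$

We have $\operatorname{cut}(P_0)\le S(\kappa-1)+\varepsilon m\le t+\varepsilon m$, and each increment of $j$ adds at most $\sqrt\varepsilon\,m$ to the cut. Take the largest $j$ with $\operatorname{cut}(P_j)\le t+3\sqrt\varepsilon\,m$, and let $k=|P_j|$. If $j=|R|$, then $k\ge|\Pi_\lambda|\ge\kappa$. Otherwise $\operatorname{cut}(P_j)>t+2\sqrt\varepsilon\,m$, and Eq. (9) gives $k\ge\kappa$. In both cases, $k\ge1/\varepsilon$ and $Q(P_j)\ge Q_0+\delta-4\sqrt\varepsilon$.

Now group the $k$ modules of $P_j$ uniformly at random. Two given modules are joined with probability $B_{k-1}/B_k$. This ratio is asymptotic to $(\ln k)/k$, so it is at most $C_0k^{-1/2}$ for an absolute constant $C_0$. Grouping cannot decrease $w$, and it increases $h$ by at most $C_0\sqrt\varepsilon$ on average. With $C=4+2C_0$, at least half of the $B_k$ groupings have $Q\ge Q_0$.

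*Proof of Eq. (8).* Convexity of $S$ gives $\kappa(Q_0)-\kappa(Q_0+\delta)\le1+\delta n/(1-Q_0)$. Also, $\ln B_k=k\ln n-O(n\ln\ln n)$ uniformly for $k\le n$. This follows from $q^k/q!\le B_k\le n^k$ with $q=\lceil n/\ln n\rceil$. ∎

For the ring of $k$ five-node cliques, $m=11k$ and $\kappa(0.9)=1.04k+O(1)$. Hence $N(0.9)=k^{(1.04+o(1))k}$, compared with the roughly $2^k$ partitions exhibited in Ref. [4]. Most of the additional partitions group blocks that are not adjacent. Each extra block multiplies the number of groupings by about $n$, and this is the source of the term $\lambda|P|$ in Eq. (2).

## IV. Consensus Among High-Modularity Partitions

Two Boltzmann ensembles are in use. The *partition ensemble* [5] gives each partition a probability proportional to $e^{Q/T}$. The *$q$-label ensemble* [8] gives this weight to each labeling $\sigma$ of the nodes by $\{1,\dots,q\}$. In either case, the *consensus* on an edge is the probability $\pi_e$ that its ends share a module.

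### A. A given number of labels

Fix $q\ge2$ and $T>0$, and set

$$\lambda=mT\ln q,\qquad \beta=\frac1{mT},\qquad\rho=\frac\lambda{\bar d}.$$

Choose $\theta\in(0,1]$. Call a block $C$ of $\Pi_\lambda$ *giant* if $v(C)>\theta$, and *small* otherwise. Let $\Delta_\theta$ be the sum in Eq. (4) with the edges inside giant blocks omitted. In particular, $\Delta_1=\Delta$.

**Theorem 2.** *Let $\eta=\min(\theta,\varepsilon)$. On every connected weighted network, the $q$-label ensemble satisfies*

$$\mathbb E\,e^{\Delta_\theta/2T}\le q^{2/\theta}e^{(\eta+1/q)/T}\Lambda,\qquad \Lambda=\prod_{i=1}^{n-1}\Bigl(1+q^{-|s_{(i)}/\lambda-1|/2}\Bigr). \tag{10}$$

*Hence, summing over the edges that are not inside giant blocks,*

$$\frac1m\sum_e w_e\Bigl|1-\frac\lambda{s_e}\Bigr|\,\bigl|\pi_e-\mathbf 1[s_e>\lambda]\bigr|\le2\eta+\frac2q+\frac{8\rho}{\theta n}+\frac{4\rho}{n\ln q}\sum_iq^{-|s_{(i)}/\lambda-1|/2}. \tag{11}$$

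*Proof.* Let $U$ be the union of the $r\le1/\theta$ giant blocks, and condition on the labels in $U$. Suppose there are $k'$ small blocks, with $n'$ nodes and total internal weight $W$. Let $E'$ be the set of edges with an end outside $U$. Let $h_U$ be the value of $h$ when only nodes of $U$ are counted, so that $h\ge h_U$.

*Step 1: the normalizing constant.* The conditional weight of a labeling is $\exp(\beta\sum_{E'}w_eI_e-h/T)$. We claim that these weights sum to

$$Z_U\ge q^{k'}\exp[\beta W-(h_U+\eta+1/q)/T]. \tag{12}$$

Give each small block an independent uniform label. The internal weight in $E'$ is at least $W$, and the mean of $h$ is at most $h_U+\theta+1/q$. Jensen's inequality gives Eq. (12) with $\theta$ in place of $\eta$.

Alternatively, first split the small blocks along an optimal partition $R$, and label the parts independently. There are at least $k'$ parts, the internal weight is at least $W-\operatorname{cut}(R)$, and the mean of $h$ is at most $h_U+h(R)+1/q$. Since $\operatorname{cut}(R)/m+h(R)=\varepsilon$, this gives the bound with $\varepsilon$.

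*Step 2: reduction to a tree.* Put $g_e=\beta|s_e-\lambda|$ and

$$A(\sigma)=\sum_{e\in E'}x_e\bigl(\beta s_eI_e+\tfrac12g_eM_e\bigr).$$

Checking strong and weak edges separately shows that

$$\beta s_eI_e=I_e\ln q+\beta(s_e-\lambda)_+-g_eM_e.$$

Every $\tau$ has $n'-k'$ edges inside small blocks, so $\sum_{E'}x_e(s_e-\lambda)_+=W-\lambda(n'-k')$. Jensen's inequality over $\tau$ therefore gives

$$e^{A(\sigma)}\le e^{\beta W}q^{k'-n'}\,\mathbb E_\tau\prod_{e\in\tau\cap E'}\phi_e,\qquad\phi_e=q^{I_e}e^{-g_eM_e/2}.$$

*Step 3: summation on the tree.* Fix the label at one end of an edge $e$. Whether $e$ is strong or weak, the sum of $\phi_e$ over the label at the other end is at most $q(1+e^{-g_e/2})$.

Root $\tau$ anywhere. Each giant block is a subtree, so at most $r$ tree edges lead from a parent outside $U$ to a child in $U$. Bound each of these factors by $q$. Every remaining factor belongs to the parent edge of a node outside $U$. Summing over the labels of the $n'$ nodes outside $U$, from the leaves inward, gives at most $q^{n'+r}\Lambda$ in total. Thus

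$$\sum_\sigma e^{A(\sigma)}\le e^{\beta W}q^{k'+r}\Lambda. \tag{13}$$

*Step 4: conclusion.* The only terms of $\Delta_\theta$ outside $E'$ come from weak edges between giant blocks. Each $\tau$ has at most $r$ of these, and each has $g_e\le\ln q$. They contribute at most $\frac r2\ln q$ to $\Delta_\theta/2T$. The conditional mean of $e^{\Delta_\theta/2T}$ is therefore at most

$$q^{r/2}\,e^{-h_U/T}Z_U^{-1}\sum_\sigma e^{A(\sigma)}.$$

Equations (12) and (13) now give Eq. (10). The left side of Eq. (11) is $\mathbb E\Delta_\theta$, so Eq. (11) follows from Jensen's inequality and $\lambda/m=2\rho/n$. ∎

To interpret the bound, suppose that $\rho$ is bounded. With $\theta=n^{-1/2}$, the error in Eq. (11) is $O(n^{-1/2}+1/\ln q)$ on every network. If every strength differs from $\lambda$ by at least $g\lambda$, the error is $O(n^{-1/2}+q^{-1}+q^{-g/2})$. With $\theta=1$, no edge is omitted, at an additional cost of $2(1-Q_{\max})$.

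### B. All partitions

The partition ensemble is controlled by the case $q=n$. Write $\mu(P)$ for the probability of $P$ in the partition ensemble, and $\mu_n(P)$ for the probability that the $n$-label ensemble induces $P$. Appendix A proves that, with $\ell=\lceil\ln n\rceil$,

$$\mu(P)\le\Gamma\,\frac{(n-|P|)!}{n!}\,\mu_n(P),\qquad\Gamma=n(e\ell)^ne^{\ell/(nT)}. \tag{14}$$

Thus Eq. (10) holds for the partition ensemble, with $q=n$ and an extra factor $\Gamma$. Equation (11) holds with an extra error

$$2T\ln\Gamma=O\Bigl(\rho\,\frac{\ln\ln n}{\ln n}+\frac{\ln n}n\Bigr).$$

We can also dispense with temperature and sample the plateau uniformly.

**Corollary.** *Suppose $Q_{\max}\to1$ and fix $Q_0\in(0,1)$. Let $\kappa=\kappa(Q_0)$ and $\lambda=s_{(\kappa)}$, and assume $\lambda=O(\bar d)$. If $P$ is uniform among the partitions with $Q\ge Q_0$, then $\Delta(P)\to0$ in probability.*

*Proof.* Take $q=n$, $T=\lambda/(m\ln n)$ and $\theta=1$. Equation (13) gives $\sum_\sigma e^{\beta w+\Delta/2T}\le2^ne^{\beta f_\lambda^*}$, and Eq. (6) gives $f^*_\lambda\le mQ_0+\lambda(\kappa+1)$. Each partition on the plateau has $w\ge mQ_0$. For fixed $u>0$, at most $2^nn^{\kappa+1-um/(2\lambda)}$ of them can therefore have $\Delta\ge u$. By Eq. (8), this is a vanishing fraction. ∎

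### C. Two samples suffice

Agreement on edges is compatible with strong disagreement on the composition of modules. Along a sequence of networks, call $\lambda$ *noncritical* if

$$\lim_{g\to0}\ \limsup_{n\to\infty}\ \frac1n\#\{i:|s_{(i)}/\lambda-1|\le g\}=0.$$

If the empirical distribution of $s_{(i)}/\bar d$ converges, this excludes at most countably many fixed values of $\rho$.

**Theorem 3.** *Let $n\to\infty$. Suppose that $\lambda=mT\ln n$ is noncritical and that $\rho$ is bounded away from $0$ and $\infty$. Draw $P$ and $P'$ independently from the partition ensemble. With probability tending to one, each has $o(n)$ modules, and all but $o(n)$ blocks of $\Pi_\lambda$ are modules of $P\wedge P'$.*

The proof is in Appendix B. The theorem is informative when the number of blocks is proportional to $n$, as it is for the bounded-size modules considered in Ref. [4]. Each sample then merges almost every block with others, but two samples almost never make the same merger.

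For example, on the ring of cliques with fixed $c$ and fixed $\lambda\in(1,c/2)$, two samples recover all but $o(k)$ cliques exactly. The optimal partition merges on the order of $\sqrt k$ cliques into each module [4]. In this case, the degeneracy undoes the resolution limit.

## V. The Limits of Consensus and of Other Scores

Sampling does not always succeed. In the hierarchical example of Section II B, the consensus tends to one on almost all of the edge weight when $\lambda$ is a fixed factor below the common strength. It tends to zero when $\lambda$ is a fixed factor above it. All levels of the hierarchy dissolve together.

To locate the boundary between success and failure, define a *$(d,b)$-ring* as follows. Every node has weighted degree $d$. The nodes form $k\ge3$ planted modules, each of size at least two, arranged in a cycle. Consecutive modules are joined by total weight $b/2>0$, and no other modules are joined. Thus each module has external weight $b$. The ring is *uniform* if each module is a clique with equal positive weights and each connection is spread equally over the pairs of nodes that it joins.

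### A. A sharp threshold for sampling

Consider a uniform ring with $b<d$ and $k>d/(d-b)$. Choose a uniform spanning tree in each module, omit one connection at random, and take one uniform edge from each other connection. For a module of size $c$, the resulting ratios $w_e/x_e$ are

$$s_{\rm in}=\frac d2+\frac{d-b}{2(c-1)}\ >\ \frac d2\ >\ \frac{kb}{2(k-1)}=s_{\rm out}. \tag{15}$$

These trees are maximum spanning trees for these ratios, so the ratios are the strengths. Hence $\Pi_{d/2}$ is the planted partition.

We say that a partition *errs* on an edge if it cuts an edge inside a planted module, or fails to cut an edge between planted modules.

**Theorem 4.** *Consider the partition ensemble on uniform $(d,b)$-rings whose modules have size $c$. Fix $c$, $d$ and $b<cd$, and let $k\to\infty$.*

*(a) If $b<d$, take $T=d/(2m\ln n)$. With probability tending to one, a sample errs on weight $o(m)$, and the common refinement of two samples contains all but $o(k)$ planted modules.*

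*(b) If $b>d$, there is a constant $\xi>0$ such that a sample errs on weight more than $\xi m$ with probability tending to one, uniformly over all $T>0$.*

*Proof.* Part (a) follows from Eqs. (10), (14) and (15) and Theorem 3.

For (b), the planted partition cuts a fraction $y=b/(cd)$ of the weight. Choose $\alpha$ with $1/c<\alpha<y$. The sum $Z=\sum_Pe^{Q(P)/T}$ has two lower bounds. Cutting the ring into about $\sqrt k$ equal arcs gives $Z\ge e^{(1-o(1))/T}$. A uniformly random partition has $\mathbb Eh\le1/n+B_{n-1}/B_n=o(1)$, so Jensen's inequality gives $Z\ge B_ne^{-o(1)/T}$. Taking a weighted geometric mean,

$$Z\ge n^{(\alpha-o(1))n}\,e^{(1-\alpha-o(1))/T}.$$

A partition that errs on weight at most $\xi m$ has $Q\le1-y+\xi$ and splits only $O(\xi n)$ planted modules. There are at most $2^kn^{k+O(\xi n)}$ such partitions. Their total probability is at most

$$n^{(1/c-\alpha+O(\xi)+o(1))n}\;e^{(\alpha-y+\xi+o(1))/T}.$$

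None of the error terms depends on $T$, and both exponents are negative for small $\xi$ and large $k$. ∎

The condition $b<d$ requires the external share of a module's degree to be below $1/c$. Unbiased sampling thus has a resolution limit of its own, which becomes more restrictive as the modules grow.

### B. A broader class of scores

Could a different score pass this threshold without becoming degenerate?

The *table* of a partition is the unordered list that records, for each module, its internal weight and the degrees of its nodes. A *counting score* is any real function of the table, to be maximized. We assume no additivity, continuity or monotonicity. Examples include modularity at any resolution, the constant Potts model [23], the negative of the two-level map equation [24], and $f_\lambda$.

A score *resolves* a ring $H$ if, in every network having $H$ as a component, every optimal partition restricts to the planted partition on $H$. It resolves $H$ *robustly* if it resolves $tH$ for all $t$ near one, where $tH$ has its weights multiplied by $t$.

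Ties at isolated parameter values are to be expected. We therefore call a score *non-degenerate* if, for every network $G$, it has a unique optimum on $tG$ for all but finitely many $t>0$.

**Theorem 5.** *(a) The counting score $f_{d/2}$ is non-degenerate. It robustly resolves every uniform $(d,b)$-ring with $b<d$ and $k>d/(d-b)$.*

*(b) Let $H$ be a $(d,b)$-ring with $b\ge d$ and a prime number $p$ of nodes. There is a weighted circulant network $H^\circ$ on $p$ nodes with the following property. For every $t>0$ and $L\ge1$, every counting score that resolves $tH$ has at least $p^L$ optimal partitions on $L$ disjoint copies of $tH^\circ$. In particular, no non-degenerate counting score robustly resolves $H$.*

*Proof.* (a) A maximizer of $f_\lambda$ never groups nodes from different components, so Lemma 1 applies to each component separately. Multiplying the weights by $t$ multiplies the strengths by $t$. Uniqueness can therefore fail for at most $n-1$ values of $t$. Robust resolution follows from the strict inequalities in Eq. (15).

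(b) The construction commutes with rescaling, so let $t=1$. Let $c$ be the smallest module size. Then $b\le cd$, and so

$$a=\frac{b-d}{(c-1)d}\in[0,1].$$

Define $H^\circ$ on $\mathbb Z_p$ by joining $i$ to $i\pm1$ with weight $(1-a)d/2$, and to $i\pm c$ with weight $ad/2$. Every node has degree $d$.

Divide $\mathbb Z_p$ into arcs with the sizes of the planted modules. No edge crosses two arc boundaries, and the weight crossing each boundary is $(1-a)d/2+cad/2=b/2$. The arcs therefore have the same table as the planted modules.

Let $G$ consist of $L$ copies of $H^\circ$, and let $G'$ be the same network with one copy replaced by $H$. Every optimum of $G'$ restricts to the planted partition on $H$. Replacing the planted modules by arcs preserves its table. Hence the optimal score of $G$ is at least that of $G'$.

Now let $P$ be optimal on $G$. Suppose that on some copy, $P$ puts all nodes in one module or puts all nodes in different modules. Replacing that copy by $H$ leaves the table unchanged, since the copy contributes internal weight $dp/2$ in the first case and zero in the second. The result is then optimal on $G'$, but it does not restrict to the planted partition. This is a contradiction.

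Thus $P$ restricts to a nontrivial partition of every copy. A nonzero rotation generates $\mathbb Z_p$, and a partition invariant under all rotations has parts of equal size. Since $p$ is prime, no nonzero rotation fixes a nontrivial partition. Rotating the copies independently therefore gives $p^L$ distinct optima. ∎

Part (b) applies to scores in common use. For instance, the constant Potts model resolves a uniform ring whenever its parameter lies strictly between the pairwise weights outside and inside the modules. The argument also covers scores that use the weights between pairs of modules, such as block model likelihoods, with one exception: their optimum may instead put all the nodes of some copy in different modules.

## VI. Discussion

The three questions from the Introduction have related answers.

1. When $Q_{\max}\to1$, the number of partitions above a fixed level $Q_0\in(0,1)$ is $n^{\kappa(Q_0)+o(n)}$, and $\kappa$ is computable in polynomial time.
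2. When many groups are allowed, the Boltzmann consensus approximates a level of the principal sequence, in the sense of Eq. (11). This holds outside giant blocks on every network, and throughout highly modular networks.
3. On long uniform rings, sampling displays the modules for $b<d$ and fails to for $b>d$. For rings of prime order with $b\ge d$, no non-degenerate counting score resolves them robustly.

The expectation in Ref. [4] that degeneracy afflicts other scores thus has a precise boundary in this setting. Below the boundary there is a non-degenerate score, and it is the one that emerges from averaging modularity's own degenerate solutions. Where Eq. (11) is informative, that average can be approximated without sampling at all.

These results have limits. The ensembles contain all partitions, including those with disconnected modules, which supply much of the entropy. Ensembles of connected partitions, of local optima [6], or of the outputs of a heuristic may behave differently. Several error terms decay only logarithmically. Theorem 4(b) does not exclude faint traces of the modules in the consensus matrix, and Theorem 5(b) uses weighted, disconnected networks. Finally, we have not described the interior of giant blocks when $Q_{\max}$ stays away from one. At low temperature, that problem includes modularity maximization itself.

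## Appendix A: Comparing the Two Ensembles

Let $Z$ and $Z_q$ be the normalizing constants of the partition and $q$-label ensembles, and let $q_0=\lceil n/\ell\rceil$. A partition has at most $q_0!\le ne^n$ labelings with $q_0$ labels, so $Z_{q_0}\le ne^nZ$.

Take a map from $n$ labels to $q_0$ labels whose fibers have size at most $\ell$, and precede it with a uniform random permutation of the $n$ labels. Call the result $\psi$. Two distinct labels collide with probability at most $(\ell-1)/(n-1)\le\ell/n$. Therefore $\mathbb E_\psi Q(\psi\circ\sigma)\ge Q(\sigma)-\ell/n$. Each labeling has at most $\ell^n$ preimages, so Jensen's inequality gives

$$e^{-\ell/(nT)}Z_n\le\mathbb E_\psi\sum_\sigma e^{Q(\psi\circ\sigma)/T}\le\ell^nZ_{q_0}.$$

Thus $Z_n\le\Gamma Z$. Since $P$ has exactly $n!/(n-|P|)!$ labelings with $n$ labels, Eq. (14) follows.

## Appendix B: The Common Refinement of Two Samples

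We prove Theorem 3, using the notation of Theorem 2 with $q=n$ and $\theta=n^{-1/2}$. Here $1/T=n\ln n/(2\rho)$, so both $\Gamma$ and the right side of Eq. (10) are $n^{o(n)}$.

By Eq. (14) and $n!/(n-j)!\ge(n/e)^j$, we have $\mathbb E(n/e)^{|P|}\le\Gamma$. Hence $|P|=o(n)$ with probability tending to one.

There are at most $\sqrt n$ giant blocks. By Eq. (14), it remains to prove the following for each fixed $\xi>0$. For independent $n$-label samples $\sigma$ and $\sigma'$, the probability that more than $26\xi n$ small blocks fail to be modules of their common refinement is $n^{-\Omega(n)}$.

Let $X=\sum x_eM_e$, summed over the edges not inside giant blocks. For any $g>0$,

$$X\le\#\{i:|s_{(i)}/\lambda-1|\le g\}+\frac{m\Delta_\theta}{g\lambda}.$$

Choose $g$ so that the first term is eventually at most $\xi n/2$. Then $X>\xi n$ implies $\Delta_\theta\ge\xi g\rho$. By Eq. (10), this has probability at most $n^{-\xi gn/4+o(n)}$.

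Now condition on the labels of both samples in $U$. A weak edge has $w_e\le\lambda x_e$, so a labeling with $X\le\xi n$ has $\sum_{E'}w_eI_e\le W+\lambda\xi n$. By Eq. (12), its conditional probability is at most

$$n^{-k'+\xi n+o(n)}. \tag{B1}$$

Call a pair *bad* if both labelings have $X\le\xi n$ and more than $26\xi n$ small blocks fail. For a bad pair, with probability at least $1/2$ over $\tau$, at most $4\xi n$ tree edges inside small blocks are cut by one or both labelings. For such a tree, delete these edges and all weak edges. The nodes outside $U$ fall into at most $k'+4\xi n$ pieces, and the pair of labels is constant on each piece.

At most $4\xi n$ blocks are split. An unsplit block fails only if its pair of labels also occurs on another piece or in $U$, so more than $22\xi n$ pieces have this property. List the pieces in a fixed order. At least $11\xi n$ of them must then be *repeats*, whose pair of labels occurs in $U$ or on an earlier piece.

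For a fixed tree, there are at most $2^n$ choices of deleted edges and $2^n$ choices of which pieces are repeats. A repeat has at most $n$ possible pairs of labels, and any other piece has at most $n^2$. Averaging over $\tau$, the number of bad pairs is at most

$$2\cdot4^n\,n^{2(k'+4\xi n)-11\xi n}.$$

Multiplying by the square of Eq. (B1) bounds their probability by $n^{-\xi n+o(n)}$. ∎

## Appendix C: The Hierarchical Model

Suppose that every node has degree $d$ and every cut has weight at least $d$. We claim that all strengths equal $\lambda=m/(n-1)$.

Since $\lambda>d/2$, a partition with $j\ge2$ modules has $f_\lambda\le m+j(\lambda-d/2)\le n\lambda$. The partitions with one module and with $n$ modules both have $f_\lambda=n\lambda$. They are therefore optimal, and both have $\Delta=0$ by Lemma 1. Every edge is misplaced by one of them, which proves the claim.

In the expected network of the hierarchical model of Ref. [4], the $2^D$ nodes are the leaves of a balanced binary tree. Two nodes whose lowest common ancestor has height $j$ are joined with weight $2^{1-j}$. Every degree is $D$.

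We show by induction that every cut has weight at least $D$. The case $D=1$ is immediate. A cut that splits one half of the tree costs at least $D-1$ within that half. It also separates each of the $2^{D-1}$ nodes of the other half from some node of the split half, which adds at least one. The only remaining cut separates the two halves and has weight $2^{D-1}\ge D$. Thus all strengths are equal.

Finally, the subtrees at depth $i$ form a partition with $Q=1-i/D-2^{-i}$. Taking $i=\lceil\log_2D\rceil$ shows that $Q_{\max}\to1$, so Section IV applies with $\theta=1$.
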